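# Sketching as Ridge Regularization: A Short Proof of the Gradient Sketching Guarantee for Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Phan, Pan and Lei (2024) bound the excess risk of finetuning on a coreset by quantities computed from a small Gaussian sketch of the gradients. We give a short, self-contained proof of their theorem, including its formal version with rank-truncated moments. The proof has two steps. (i) The risk of ridge regression is at most a multiple of one resolvent trace. (ii) A Gaussian sketch is unlikely to underestimate this trace by much, which we show by induction on the rank. The resulting bound is stronger than the original: it has no sketching error term and needs no lower bound on the sketched eigenvalues.

## 1 Introduction

Selecting finetuning data by comparing gradient moments is expensive, because these matrices are as wide as the parameter space. Sketchy Moment Matching, introduced by Dong, Phan, Pan and Lei [1], compares random sketches of the moments instead. Its central guarantee is the gradient sketching theorem [1, Theorem 3.1, formally Theorem C.1]. If the gradients have intrinsic dimension $\bar r$, then matching moments in a sketch of size $m\gtrsim\bar r$ gives excess risk $O(m/n)$ from $n$ samples, however many parameters the model has.

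The argument in [1] builds a random subspace of the parameter space and estimates the variance and bias attached to it. It uses a variance-bias theorem and seven lemmas. These draw on subspace embeddings, approximate matrix multiplication, sketched least squares, extreme singular values, oblique projectors and randomized range finding. This leads us to ask:

> *Is there one elementary comparison from which the whole guarantee follows?*

**One trace controls both variance and bias.** Let $\Sigma$ and $\Sigma_S$ be the gradient moments of the dataset and the coreset. A known two-line calculation bounds the ridge risk by a multiple of $\operatorname{tr}(\Sigma(\Sigma_S+\alpha I)^{-1})$. No subspace has to be chosen.

**Sketching rarely makes this trace much smaller.** We compare the trace with its sketched counterpart one quadratic form at a time. A vector in the range of $\Sigma_S$ lets us remove a rank-one term from $\Sigma_S$. A component in the kernel contributes only independent Gaussian noise. These two observations give an induction on the rank.

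Our contributions are the following.

- We prove the gradient sketching theorem in both its truncated and untruncated forms (Theorem 3.1 and Corollary 3.2). The complete proof is in Appendices B.1, C.1 and C.2. It uses only textbook linear algebra, the inequalities of Markov and Chebyshev, and a one-dimensional Gaussian integral.
- We remove the sketching error term and give an explicit ridge parameter that does not depend on the noise level or the ground truth.
- As a supplement, we show that the untruncated bound holds for all coresets simultaneously (Proposition 3.4).

Two points in [1] need care, and Appendix A gives an example for each. The intermediate variance-bias theorem [1, Theorem 2.2] is false as stated; we correct it but do not rely on it. Also, the unspecified constant in the truncated bound must depend on the failure probability.

### 1.1 Related Works

**Regularized experimental design.** The resolvent trace is the transductive design criterion of Yu, Bi and Tresp [2]. Its use as a bound on both bias and variance is due to Gu et al. [3]; see also Shoham and Avron [4, Section 3.4]. Lemma 2.1 is their observation.

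**Sketching as implicit regularization.** The principle that a sketched inverse behaves like a ridge resolvent is known, and it guided our proof. Dereziński et al. [5] establish it for expected projections under a stable rank condition. Dereziński and Rebrova [6] bound expected Gaussian projections through rank-one updates. The closest statement to our key lemma is the asymptotic equivalence of LeJeune et al. [7] between a sketched pseudoinverse and a resolvent. Hu et al. [8] study when sketching preserves regularized influence scores. Our Lemma 3.3 is only one-sided, but it holds in every dimension and allows rank truncation without an eigengap.

**Classical ingredients.** Our induction follows the pattern of a Stieltjes continued fraction. It compares random variables in the Laplace transform order [9, Section 5.A], and we prove the standard closure property of this order that we need. Proposition 3.4 reuses the interpolation idea of [1, Lemma C.7] and [10], together with a Gaussian calculation from [11].

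### 1.2 Notations

For $A\succeq0$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues and $A^\dagger$ its pseudoinverse. Let $\langle A\rangle_k$ be its truncation to the $k$ leading eigenpairs, with ties broken by any fixed measurable rule. The standard basis vectors are $\mathbf e_i$. For an event $\mathcal E$, we write $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$.

## 2 Data Selection for Finetuning

We use the linearized model in which the bounds of [1] are derived. The rows of $G\in\mathbb R^{N\times r}$ are the gradients of the pre-trained model on $N$ samples. A coreset $S\subseteq\{1,\dots,N\}$ of size $n$ selects the rows $G_S$. Put

$$
\Sigma=\tfrac1N G^\top G,\qquad \Sigma_S=\tfrac1n G_S^\top G_S,\qquad \tau=\operatorname{tr}\Sigma>0 .
$$

The vector $y\in\mathbb R^N$ holds the labels minus the pre-trained predictions. The following assumptions apply throughout.

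**Assumption 2.1 (Ground truth).** We have $y=G\theta_*+z$, where $\mathbb Ez=0$ and $\mathbb E zz^\top\preceq\sigma^2I$ for some $\sigma>0$.

**Assumption 2.2 (Intrinsic dimension).** The number $\bar r$ is the least positive integer with $\sum_{j>\bar r}\lambda_j(\Sigma)\le\tau/N$.

For $\alpha>0$, the finetuned parameter and its excess risk are

$$
\theta_S=\operatorname*{argmin}_\theta\ \tfrac1n\|G_S\theta-y_S\|^2+\alpha\|\theta\|^2,
\qquad
\mathrm{ER}(\theta_S)=(\theta_S-\theta_*)^\top\Sigma(\theta_S-\theta_*).
$$

**Lemma 2.1 (Resolvent bound [3, 4] (Appendix B.1)).** *For every $S$ and every $\alpha>0$,*

$$
\mathbb E_z[\mathrm{ER}(\theta_S)]\le\max\Big\{\frac{\sigma^2}{n},\ \alpha\|\theta_*\|^2\Big\}\operatorname{tr}\big(\Sigma(\Sigma_S+\alpha I)^{-1}\big).
$$

This is all that the main theorem needs about ridge regression. The next consequence is used only for the supplementary results.

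**Corollary 2.2 (Variance-bias tradeoff (Appendix B.2)).** *If $\theta_*\ne0$ and $\alpha=\sigma^2/(n\|\theta_*\|^2)$, then every $W\in\mathbb R^{N\times n}$ satisfies*

$$
\mathbb E_z[\mathrm{ER}(\theta_S)]\le\frac{\sigma^2}{N}\|W\|_F^2+\frac{\|\theta_*\|^2}{N}\|G-WG_S\|_F^2 .
$$

## 3 Gradient Sketching

### 3.1 Control the Risk via Sketched Moments

Let $\Gamma\in\mathbb R^{r\times m}$ have i.i.d. $\mathcal N(0,1/m)$ entries, independent of $z$. The sketched moments are $\widetilde\Sigma=\Gamma^\top\Sigma\Gamma$ and $\widetilde\Sigma_S=\Gamma^\top\Sigma_S\Gamma$. For $k\le m$, define

$$
T_k=\operatorname{tr}\big(\widetilde\Sigma\langle\widetilde\Sigma_S\rangle_k^\dagger\big),
\qquad
\kappa_k=\text{the largest eigenvalue of }\widetilde\Sigma\langle\widetilde\Sigma_S\rangle_k^\dagger .
$$

With $H=(\langle\widetilde\Sigma_S\rangle_k^\dagger)^{1/2}$, this product has the same eigenvalues as $H\widetilde\Sigma H$, which is positive semidefinite of rank at most $k$. Moreover $H\widetilde\Sigma_SH\preceq I$. Hence

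$$
T_k\le k\kappa_k,\qquad
\kappa_k\le\big\|\widetilde\Sigma\langle\widetilde\Sigma_S\rangle_k^\dagger\big\|_2,\qquad
\widetilde\Sigma\preceq c_S\widetilde\Sigma_S\ \Longrightarrow\ \kappa_k\le c_S. \tag{1}
$$

**Theorem 3.1 (Main result (Appendix C.1)).** *Fix integers $\bar r<k\le m$, a number $\delta\in(0,1)$, and a coreset $S$ with $\operatorname{rank}\Sigma_S\ge k$. Set*

$$
d=\Big\lceil\frac{k-\bar r}{2}\Big\rceil,\qquad
\beta=1+\frac{2}{\sqrt{m\delta}},\qquad
\alpha=\frac{\beta m\tau}{nd^2}.
$$

*With probability at least $1-\delta$ over $\Gamma$,*

$$
\mathbb E_z[\mathrm{ER}(\theta_S)]\le 2e\Big(\frac4\delta\Big)^{4/d}\Big(\sigma^2+\frac{\beta m}{d^2}\,\tau\|\theta_*\|^2\Big)\frac{T_k}{n}. \tag{2}
$$

Both versions of the theorem in [1] follow by substituting parameters.

**Corollary 3.2 (The gradient sketching theorem of [1] (Appendix C.1)).** *Fix $\delta\in(0,1)$ and a coreset $S$ with $\operatorname{rank}\Sigma_S=n>m$.*

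*(a) Let $1.1\bar r\le k\le m$ and $m\asymp k/\delta$. There is $\alpha>0$ such that, with probability at least $1-\delta$, for every $0<\gamma_S\le\lambda_k(\widetilde\Sigma_S)$,*

$$
\mathbb E_z[\mathrm{ER}(\theta_S)]\le C_\delta\bigg(
\underbrace{\frac{\sigma^2}{n}T_k}_{\text{variance}}
+\underbrace{\frac{\sigma^2}{n}\frac{\kappa_k\tau}{m\gamma_S}}_{\text{sketching error}}
+\underbrace{\frac{\kappa_k\tau}{n}\|\theta_*\|^2}_{\text{bias}}\bigg). \tag{3}
$$

*The constant $C_\delta$ depends only on $\delta$ and the constants in $m\asymp k/\delta$, and the sketching error may be omitted. If also $\widetilde\Sigma\preceq c_S\widetilde\Sigma_S$ and $m\ge\sqrt{\tau/\gamma_S}$, the three terms sum to at most $\frac{c_S}{n}(2\sigma^2m+\tau\|\theta_*\|^2)$.*

*(b) Let $m\ge1.1\bar r/\delta$. There is $\alpha>0$ such that, with probability at least $1-\delta$,*

$$
\mathbb E_z[\mathrm{ER}(\theta_S)]\le\frac Cn\big(\sigma^2T_m+\kappa_m\tau\|\theta_*\|^2\big),
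$$

*where $C$ is an absolute constant. On the same event, $\widetilde\Sigma\preceq c_S\widetilde\Sigma_S$ implies*

$$
\mathbb E_z[\mathrm{ER}(\theta_S)]\le C\,\frac{c_S}{n}\big(\sigma^2m+\tau\|\theta_*\|^2\big). \tag{4}
$$

Part (a) gives [1, Theorem C.1], and part (b) with $\delta=0.1$ gives [1, Theorem 3.1]. Part (b) also shows that the fast rate (4) has an absolute constant for every $\delta$. This covers the choice $m=\max\{\sqrt{\tau/\gamma_S},\,1.1\bar r/\delta\}$ made in [1].

**Remark 3.1 (Comparison with the original statement).** The bounds in [1] have the spectral norm from (1) in place of $\kappa_k$, so our risk bounds imply theirs. The eigenvalue $\kappa_k$ is also the quantity that moment matching controls, since the spectral norm of this nonsymmetric product can exceed $c_S$. The proof in [1] treats $\delta$ as a constant, through the condition $m\asymp k$ in its Assumption C.1. Appendix A.2 shows that dependence on $\delta$ is unavoidable in (3), even with the spectral norm.

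### 3.2 Compare the Sketch with the Resolvent via Induction

Fix integers $1\le d\le k\le m$ and a number $\alpha>0$, and put $\eta=\alpha d/m$. For a deterministic $r\times r$ matrix $A\succeq0$, let $(\lambda_j,v_j)$ be the eigenpairs of $\Gamma^\top A\Gamma$ in decreasing order. Define

$$
Q_A=\Gamma\Big(\sum_{j\le k}\frac{v_jv_j^\top}{\lambda_j+\eta}\Big)\Gamma^\top,
\qquad
\mathcal E_A=\{\lambda_{k-d+1}\le\eta\}.
$$

Thus $Q_A$ is a sketched and truncated resolvent. The event $\mathcal E_A$ says that at least $d$ of the retained eigenvalues are small.

**Lemma 3.3 (Resolvent comparison (Appendix C.2)).** *For all deterministic $A,B\succeq0$ and all $\epsilon>0$,*

$$
\mathbb P\Big(\mathcal E_A\ \text{ and }\ \operatorname{tr}(BQ_A)<\epsilon\operatorname{tr}\big(B(A+\alpha I)^{-1}\big)\Big)\le2(2e\epsilon)^{d/4}.
$$

Theorem 3.1 combines this lemma, for $A=\Sigma_S$ and $B=\Sigma$, with Lemma 2.1. The intrinsic dimension serves only to make $\mathcal E_{\Sigma_S}$ likely.

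### 3.3 Select the Coreset after Sketching

As in [1, Theorem C.1], the probabilities above refer to a fixed $S$. A selection algorithm, however, looks at $\Gamma$ before choosing $S$. Without truncation, a separate short argument covers this case.

**Proposition 3.4 (All coresets at once (Appendix C.3)).** *Let $m\ge\bar r+2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $S$ with $\widetilde\Sigma_S$ invertible admits an $\alpha>0$ such that*

$$
\mathbb E_z[\mathrm{ER}(\theta_S)]\le\frac{\sigma^2}{n}T_m+4\Big(1+\frac{\bar r}{\delta(m-\bar r-1)}\Big)\frac{\kappa_m\tau}{n}\|\theta_*\|^2 .
$$

For $m\ge11\bar r$ and $\delta=0.1$, the constant in the second term is less than $9$.

## 4 Discussion, Limitations, and Future Directions

The gradient sketching guarantee follows from one comparison between a resolvent and its sketch. The comparison needs the last retained eigenvalues to be small and never needs them to be large. This explains why $\gamma_S$ and the sketching error can be removed.

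Our results concern the linearized model, and we have not optimized the constants. We do not analyze whether the relaxation solved by the algorithm in [1] achieves $\widetilde\Sigma\preceq c_S\widetilde\Sigma_S$. The induction uses the independence of orthogonal Gaussian projections, so sparse or structured sketches would need a further idea.

## Appendix A Additional Discussions

No proof in Appendix B or C depends on this appendix.

### A.1 The Subspace Bound in [1]

Let $P$ be an orthogonal projector onto a subspace of $\operatorname{Range}(\Sigma_S)$. The claim of [1, Theorem 2.2] is that, for some $\alpha>0$, the expected risk is at most

$$
\frac{2\sigma^2}{n}\operatorname{tr}\big(\Sigma(P\Sigma_SP)^\dagger\big)+2\operatorname{tr}\big(\Sigma(I-P)\big)\|\theta_*\|^2 .
$$

Its proof uses $\Sigma_S+\alpha I\succeq P\Sigma_SP+\alpha(I-P)$, which can fail when $P$ and $\Sigma_S$ do not commute.

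For a counterexample, take $N=100$ and i.i.d. noise with standard deviation $\sigma=0.1$. Let $G_S$ have rows $(1,1)$ and $(0,2\sigma)$, and let all other rows of $G$ be $(1,0)$. Set $P=\mathbf e_1\mathbf e_1^\top$ and $\theta_*=(\frac12,-\frac12)$. The claimed bound is at most $2\sigma^2+(1+4\sigma^2)/N<0.031$.

For any $\alpha$, the first coordinate of $\theta_S$ has the form $a_1y_1+a_2y_2$, where $y_1=z_1$ and $y_2=-\sigma+z_2$. Its mean squared error is at least $(a_2\sigma+\frac12)^2+(a_2\sigma)^2\ge\frac18$. The expected risk is therefore at least $\frac{98}{800}>0.12$.

A valid version follows from Corollary 2.2 with $W=GPG_S^\dagger$, for which $WG_S=GP$. For $\theta_*\ne0$ it reads

$$
\mathbb E_z[\mathrm{ER}(\theta_S)]\le\frac{\sigma^2}{n}\operatorname{tr}\big(\Sigma P\Sigma_S^\dagger P\big)+\operatorname{tr}\big(\Sigma(I-P)\big)\|\theta_*\|^2 .
$$

When $P$ commutes with $\Sigma_S$, this is the claimed bound improved by a factor of two.

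### A.2 The Constant in (3) Must Depend on $\delta$

Take $k=2$, $\delta=2/m$, $n=m+1$, $N\ge4n$, $r>n$ and $\sigma=1$. Let the rows of $G_S$ be

$$
\mathbf e_2/2,\quad \mathbf e_3/2,\quad \mathbf e_4/n,\ \dots,\ \mathbf e_{n+1}/n,
$$

and let all other rows of $G$ be $\mathbf e_1$. Then $\|G_S\|_F^2\le\frac34\le\tau\le1$, so $\bar r=1$. Set $\theta_*=\mathbf e_1/2$. Since $\theta_S\perp\mathbf e_1$, the risk is at least $3/16$ for every $\alpha$.

Let $m\to\infty$. The vectors $g_i=\Gamma^\top\mathbf e_i$, $i\le3$, are asymptotically orthonormal. In spectral norm and in probability,

$$
n\widetilde\Sigma_S=\tfrac14(g_2g_2^\top+g_3g_3^\top)+o(1),
\qquad
\widetilde\Sigma=(1-n/N)\,g_1g_1^\top+o(1).
$$

The two leading eigenvalues of $n\widetilde\Sigma_S$ tend to $1/4$ and the others tend to $0$. Thus $\gamma_S=1/(8n)$ is admissible with probability tending to one, and

$$
\langle n\widetilde\Sigma_S\rangle_2^\dagger=4(g_2g_2^\top+g_3g_3^\top)+o(1).
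$$

It follows that $\frac1n\|\widetilde\Sigma\langle\widetilde\Sigma_S\rangle_2^\dagger\|_2\to0$. All three terms in (3) therefore tend to zero in probability, even with the spectral norm in place of $\kappa_2$. So no constant independent of $\delta$ can work.

## Appendix B Proofs for Section 2

### B.1 Proof of Lemma 2.1

Let $R=(\Sigma_S+\alpha I)^{-1}$. The normal equations give $\theta_S-\theta_*=R(\frac1nG_S^\top z_S-\alpha\theta_*)$. Hence

$$
\mathbb E_z\big[(\theta_S-\theta_*)(\theta_S-\theta_*)^\top\big]
\preceq R\Big(\frac{\sigma^2}{n}\Sigma_S+\alpha^2\|\theta_*\|^2I\Big)R
\preceq\max\Big\{\frac{\sigma^2}{n},\alpha\|\theta_*\|^2\Big\}R .
$$

Take the trace against $\Sigma$. ∎

### B.2 Proof of Corollary 2.2

Let $x^\top$ and $w^\top$ be corresponding rows of $G$ and $W$. Splitting $x=G_S^\top w+(x-G_S^\top w)$ gives

$$
x^\top Rx=\max_u\Big(2u^\top x-\tfrac1n\|G_Su\|^2-\alpha\|u\|^2\Big)\le n\|w\|^2+\tfrac1\alpha\|x-G_S^\top w\|^2 .
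$$

Average over the $N$ rows and apply Lemma 2.1. ∎

## Appendix C Proofs for Section 3

### C.1 Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** Let $D=\Sigma_S-\langle\Sigma_S\rangle_{\bar r}$. Since $n\Sigma_S\preceq N\Sigma$, Assumption 2.2 gives $\operatorname{tr}D\le\tau/n$. The variable $\operatorname{tr}(\Gamma^\top D\Gamma)$ has mean $\operatorname{tr}D$ and variance $\frac2m\operatorname{tr}(D^2)\le\frac2m(\tau/n)^2$. By Chebyshev's inequality, it is at most $\beta\tau/n$ with probability at least $1-\delta/2$.

The matrix $\widetilde\Sigma_S-\Gamma^\top D\Gamma$ has rank at most $\bar r$, and $k-d+1\ge\bar r+d$. On the event just described, Weyl's inequality therefore gives

$$
\lambda_{k-d+1}(\widetilde\Sigma_S)\le\lambda_d(\Gamma^\top D\Gamma)\le\frac{\beta\tau}{nd}=\eta .
$$

Thus $\mathbb P(\mathcal E_{\Sigma_S})\ge1-\delta/2$.

Apply Lemma 3.3 with $A=\Sigma_S$, $B=\Sigma$ and $\epsilon=(\delta/4)^{4/d}/(2e)$, for which its bound equals $\delta/2$. With probability at least $1-\delta$,

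$$
\epsilon\operatorname{tr}\big(\Sigma(\Sigma_S+\alpha I)^{-1}\big)
\le\operatorname{tr}(\Sigma Q_{\Sigma_S})
=\sum_{j\le k}\frac{v_j^\top\widetilde\Sigma v_j}{\lambda_j+\eta}\le T_k .
$$

The last step uses $\lambda_k>0$, which holds almost surely because $\operatorname{rank}\Sigma_S\ge k$ and $m\ge k$. Lemma 2.1 now gives (2). ∎

**Proof of Corollary 3.2.** If $k\ge1.1\bar r$, then $d\ge k/22$. By (1),

$$
\frac{m}{d^2}\,T_k\le484\,\frac mk\,\kappa_k .
$$

For (a), we have $m/k=O(1/\delta)$ and $\beta=O(1)$. So (2) gives (3) without the sketching error, with constant $O(\delta^{-1-4/d})\le O(\delta^{-5})$. The last claim of (a) follows from (1) and $\tau/(m\gamma_S)\le m$.

For (b), take $k=m$ in (2). Since $1/\delta\le m\le22d$, we have $\beta\le3$ and $(4/\delta)^{4/d}\le(88d)^{4/d}\le88^4$. The constant is therefore absolute, and (4) follows from (1). ∎

### C.2 Lower Bounding the Sketched Resolvent

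We first show that the Sherman–Morrison formula survives truncation as an inequality.

**Lemma C.1 (Truncated rank-one update).** *Let $M'\succ0$ and $M=M'+tgg^\top$ with $t>0$. Put $q=g^\top\langle M\rangle_k^\dagger g$ and $q'=g^\top\langle M'\rangle_k^\dagger g$. Then $q\ge q'/(1+tq')$, however ties are broken.*

**Proof.** Let the columns of $V$ and $V'$ be the $k$ leading orthonormal eigenvectors of $M$ and $M'$. Put $\Delta=\det(V^\top MV)$ and $\Delta'=\det(V'^\top M'V')$. By Cauchy interlacing, leading eigenvectors maximize the determinant among all $k$-dimensional compressions of a positive definite matrix. The matrix determinant lemma then gives

$$
\Delta\ge\det(V'^\top MV')=\Delta'(1+tq'),\qquad
\Delta'\ge\det(V^\top M'V)=\Delta(1-tq).
$$

Hence $1-tq\le\Delta'/\Delta\le1/(1+tq')$, which rearranges to the claim. ∎

**Proof of Lemma 3.3.** Write

$$
q_A(x)=x^\top(A+\alpha I)^{-1}x,\qquad \tilde q_A(x)=x^\top Q_Ax .
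$$

Let $Z\in[0,1]$ have density proportional to $w^{d/4-1}e^{-dw/2}$. Let $F$ be the distribution function of the gamma law with shape $d/4$ and scale $2$. For $s\ge0$, a change of variables gives

$$
L(s):=\mathbb Ee^{-sZ}=\Big(1+\frac{2s}{d}\Big)^{-d/4}h(s),\qquad h(s)=\frac{F(d+2s)}{F(d)} .
$$

The function $h$ is increasing. The gamma law has mean $d/2$, so Markov's inequality gives $F(d)\ge\frac12$ and hence $h\le2$.

We prove by induction on $\operatorname{rank}A$ that

$$
\mathbb E\big[e^{-s\tilde q_A(x)};\mathcal E_A\big]\le L\big(sq_A(x)\big)
\qquad\text{for all }x\in\mathbb R^r\text{ and }s>0. \tag{5}
$$

*Step 1: $x\in\operatorname{Range}(A)$.* The case $x=0$ is trivial, and it is the only case of this step when $A=0$. Otherwise set

$$
t=\frac{1}{x^\top A^\dagger x},\qquad A'=A-txx^\top,\qquad f(w)=\frac{w}{1+tw}.
$$

We have $A'=A^{1/2}(I-uu^\top)A^{1/2}$ for the unit vector $u=\sqrt t\,(A^\dagger)^{1/2}x\in\operatorname{Range}(A)$. So $A'$ is positive semidefinite with smaller rank than $A$, and it satisfies (5). Moreover,

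$$
q_A(x)=f(q_{A'}(x)),\qquad
\tilde q_A(x)\ge f(\tilde q_{A'}(x)),\qquad
\mathcal E_A\subseteq\mathcal E_{A'} .
$$

The first relation is the Sherman–Morrison formula. The second is Lemma C.1 with $M'=\Gamma^\top A'\Gamma+\eta I$ and $g=\Gamma^\top x$. The third follows from $A'\preceq A$.

Next, $e^{-sf}$ is a mixture of exponentials. For $w\ge0$,

$$
e^{-sf(w)}=e^{-s/t}\sum_{j\ge0}\frac{(s/t)^j}{j!}(1+tw)^{-j}=\mathbb Ee^{-Uw},
$$

where $U$ is a sum of $\mathrm{Poisson}(s/t)$ many independent exponential variables of mean $t$. Take $U$, $Z$ and $\Gamma$ independent. Applying (5) to $A'$ conditionally on $U$ (the case $U=0$ is trivial) yields

$$
\mathbb E\big[e^{-s\tilde q_A(x)};\mathcal E_A\big]
\le\mathbb E\big[e^{-U\tilde q_{A'}(x)};\mathcal E_{A'}\big]
\le\mathbb Ee^{-Uq_{A'}(x)Z}
=\mathbb Ee^{-sf(q_{A'}(x)Z)}
\le L\big(sq_A(x)\big).
$$

The last inequality uses $f(wZ)\ge f(w)Z$, which holds because $0\le Z\le1$.

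*Step 2: general $x$.* Write $x=x_1+x_0$ with $x_1\in\operatorname{Range}(A)$ and $x_0\in\ker A$. Put $b=\|x_0\|^2/(m\eta)$ and $\rho=1+2sb$. Since $m\eta=\alpha d$, we have

$$
q_A(x)=q_A(x_1)+db .
$$

Condition on the restriction of $\Gamma^\top$ to $\operatorname{Range}(A)$. This fixes the eigenpairs $(\lambda_j,v_j)$, the event $\mathcal E_A$ and the vector $\Gamma^\top x_1$. The vector $\Gamma^\top x_0$ remains $\mathcal N(0,\|x_0\|^2I/m)$. Thus $\tilde q_A(x)$ is a sum of squares of $k$ independent Gaussians $v_j^\top\Gamma^\top x/\sqrt{\lambda_j+\eta}$. Their means $\mu_j$ and variances $b_j$ satisfy

$$
\sum_{j\le k}\mu_j^2=\tilde q_A(x_1),\qquad b_j=\frac{b\eta}{\lambda_j+\eta}\le b .
$$

On $\mathcal E_A$, at least $d$ indices have $b_j\ge b/2$, and for these $1+2sb_j\ge1+sb\ge\sqrt\rho$. On that event, the conditional expectation of $e^{-s\tilde q_A(x)}$ is therefore

$$
\prod_{j\le k}(1+2sb_j)^{-1/2}\exp\Big(-\frac{s\mu_j^2}{1+2sb_j}\Big)\le\rho^{-d/4}e^{-s\tilde q_A(x_1)/\rho}.
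$$

Apply Step 1 to $x_1$ with parameter $s/\rho$, and then use that $h$ is increasing:

$$
\begin{aligned}
\mathbb E\big[e^{-s\tilde q_A(x)};\mathcal E_A\big]
&\le\rho^{-d/4}L\Big(\frac{sq_A(x_1)}{\rho}\Big)\\
&=\Big(1+\frac{2sq_A(x)}{d}\Big)^{-d/4}h\Big(\frac{sq_A(x_1)}{\rho}\Big)
\le L\big(sq_A(x)\big).
\end{aligned}
$$

This completes the induction.

*Step 3: traces.* The lemma is trivial for $B=0$. Otherwise write $B=\sum_ix_ix_i^\top$ with every $x_i\ne0$. The ratio

$$
X=\frac{\operatorname{tr}(BQ_A)}{\operatorname{tr}(B(A+\alpha I)^{-1})}
$$

is a convex combination, with deterministic weights, of the ratios $\tilde q_A(x_i)/q_A(x_i)$. Convexity of the exponential and (5) give $\mathbb E[e^{-sX};\mathcal E_A]\le L(s)\le2(2s/d)^{-d/4}$. By Markov's inequality with $s=d/(4\epsilon)$,

$$
\mathbb P(\mathcal E_A\text{ and }X<\epsilon)\le e^{s\epsilon}\cdot2(2s/d)^{-d/4}=2(2e\epsilon)^{d/4}. \qquad∎
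$$

### C.3 Proof of Proposition 3.4

Let the columns of $V$ be the $\bar r$ leading orthonormal eigenvectors of $\Sigma$. Put $E=G(I-VV^\top)$, so that $\|E\|_F^2\le\tau$. With $X=(V^\top\Gamma)^\dagger V^\top$, we have almost surely

$$
J:=G-G\Gamma X=E-E\Gamma X,\qquad \|J\|_F^2=\|E\|_F^2+\|E\Gamma X\|_F^2 .
$$

The matrices $E\Gamma$ and $V^\top\Gamma$ are independent. A standard Gaussian $\bar r\times m$ matrix $\Omega$ with $m\ge\bar r+2$ satisfies $\mathbb E\|\Omega^\dagger\|_F^2=\bar r/(m-\bar r-1)$, by the inverse Wishart mean (see [11, Section 10]). Hence

$$
\mathbb E\|E\Gamma X\|_F^2=\frac{\bar r}{m-\bar r-1}\|E\|_F^2 .
$$

By Markov's inequality, with probability at least $1-\delta$,

$$
\|J\|_F^2\le\Big(1+\frac{\bar r}{\delta(m-\bar r-1)}\Big)\tau .
$$

This event does not involve $S$.

For any $S$ with $\widetilde\Sigma_S$ invertible, set $W=G\Gamma(G_S\Gamma)^\dagger$. Then $\|W\|_F^2=\frac NnT_m$ and $\|W\|_2^2=\frac Nn\kappa_m$. The latter is at least $1$ because $n\widetilde\Sigma_S\preceq N\widetilde\Sigma$. Since $WG_S\Gamma=G\Gamma$,

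$$
\|G-WG_S\|_F=\|J-WJ_S\|_F\le2\|W\|_2\|J\|_F .
$$

Corollary 2.2 gives the claim when $\theta_*\ne0$. When $\theta_*=0$, the risk tends to zero as $\alpha\to\infty$ while $T_m>0$, so any large enough $\alpha$ works. ∎
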